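\documentclass[a4paper, 10pt, notitlepage]{article}

\usepackage{amsthm, amsmath, amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}

\title{DC problems of Bolza with and without DC integrands}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Optimality conditions in terms of global codifferentials apply to a problem of Bolza when its functional is a
difference of convex (DC) functions on the Sobolev space $H^1$. The known way to compute such a codifferential starts
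from a DC decomposition of the integrand, and we study how far this method reaches. For continuous autonomous
integrands of at most quadratic growth in the velocity that are either scalar or even in the velocity, we obtain a
complete answer. Up to a null Lagrangian, the functional is DC if and only if the endpoint term is DC and, for bounded
positions, the integrand is a difference of convex functions of quadratic growth. We then construct a time-dependent
scalar problem and an autonomous planar problem whose functionals are DC, although no equivalent integrand is a
difference of convex integrands. In the scalar example every equivalent integrand has at most $3/2$ derivatives in the
position variable in the $L^1$ sense, while differences of convex integrands have two. We prove that the exponent $3/2$
is optimal for scalar integrands $\xi^2/2 + A(x,y)\xi + V(x,y)$ with bounded coefficients that are continuous and
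periodic in the position $y$.
\end{abstract}

\section{Introduction}

Convex and DC structures have long been used to obtain global information in the calculus of variations
\cite{Rockafellar,Toland}. In \cite{Dolgopolik} Dolgopolik derived necessary and sufficient global optimality
conditions for DC functions on a Hilbert space in terms of a so-called global codifferential. He applied them to a
nonsmooth problem of Bolza, that is, to the minimization of a functional of the form
\begin{equation} \label{Bolza}
  \I(u) = \ell(u(0), u(1)) + \I_L(u), \qquad \I_L(u) = \int_0^1 L(x, u(x), u'(x)) \, dx,
\end{equation}
on the Sobolev space $H^1$. To compute a global codifferential of $\I$, he wrote the integrand as a difference of convex
functions of the position $y$ and the velocity $\xi$, and then integrated measurable selections of its codifferential.
The local theory in \cite{Dolgopolik2014,Dolgopolik2021} also passes from the integrand to the functional, as do the
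sufficient conditions for superposition operators to be DC in \cite{VZ1989}.

Global codifferentials are defined precisely for DC functions. It is therefore natural to ask whether this method
already covers all problems of Bolza to which the conditions of \cite{Dolgopolik} apply. In other words, \textit{does a
DC functional have a DC integrand?} Here one must be allowed to add a null Lagrangian, since this only changes the
endpoint term. The difficulty is that the two convex parts of $\I$ need not be integral functionals. We give three
answers.

First, let $L$ be autonomous, continuous, and of at most quadratic growth in $\xi$. We show that if $\I$ is DC, then $L$
is the sum of a term $\langle A(y), \xi \rangle$ and a function that, for bounded $y$, is a difference of convex
functions of quadratic growth (Theorem~\ref{Thrm_Structure}). For scalar curves, and for integrands that are even in
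$\xi$, this yields a characterization of DC problems (Corollary~\ref{Crlr_Char}).

Second, for time-dependent scalar problems the answer is negative by half a derivative. In the $L^1$ norm, second
differences of a DC integrand in $y$ with step $t$ are $O(t^2)$. We give an explicit DC functional such that, for every
equivalent integrand, these differences are at least of order $t^{3/2} / \log^2(1/t)$ for small dyadic $t$
(Theorem~\ref{Thrm_Lower}). For integrands $\xi^2/2 + A \xi + V$ with bounded coefficients that are continuous and
periodic in $y$, a class containing the example, we prove that the exponent $3/2$ cannot be lowered
(Theorem~\ref{Thrm_Upper}).

Third, the answer is negative for autonomous problems in the plane. We construct a continuous magnetic field for which
the action of a charged particle is DC on $H^1$, while no equivalent integrand is DC near any position
(Theorem~\ref{Thrm_Plane}).

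We know of no earlier necessary conditions for a functional of Bolza to be DC. The closest results concern convexity.
Integral representation theorems such as \cite{DalMaso} assume that the convex functional is local, and \cite{BDDMS}
compares the convexity of an integral with that of its integrand. That an integral along a curve can be smoother than
its integrand is familiar from \cite{CG}, where, however, no null Lagrangians are allowed for. Several of our tools are
borrowed. The gluing of convex functions goes back to Hartman \cite{Hartman} (see also \cite{VZ2009}), and the smoothing
of a Cauchy difference in Theorem~\ref{Thrm_Structure} is in the spirit of de Bruijn \cite{deBruijn}. Both examples
exploit the gap between unconditional and absolute convergence \cite{DR}, which also separates weakly DC mappings from
DC ones (cf.~\cite{DVZ}). The randomization in Theorem~\ref{Thrm_Upper} is modelled on Orlicz's theorem \cite{Orlicz}.

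Section~\ref{Sect_Control} collects facts about control functions and proves a sufficient condition for $\I_L$ to be
DC. Section~\ref{Sect_Autonomous} establishes its converse for autonomous problems. Time-dependent problems are treated
in Section~\ref{Sect_Time}, and the planar example is constructed in Section~\ref{Sect_Plane}.

\section{Control functions and admissible integrands}
\label{Sect_Control}

Let $\HH = H^1((0,1); \R^d)$ with the norm $\|u\|^2 = |u(0)|^2 + \|u'\|_2^2$, so that
$\|u\|_\infty \le \sqrt{2} \|u\|$. We identify points of $\R^d$ with constant curves and write $B_r$ for the open ball
of radius $r$ about the origin of $\R^d$. The letter $C$ denotes constants that may change from line to line.

An \textit{integrand} is a function $L(x, y, \xi)$ that is measurable in $x$, continuous in $(y, \xi)$, and such that
$\sup_{y, \xi \in B_r} |L(\cdot, y, \xi)| \in L^1(0,1)$ for every $r$. Then $\I_L$ is defined on Lipschitz curves. Two
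integrands are \textit{equivalent} if the difference of their functionals has the same value on any two Lipschitz curves
with the same endpoints.

A function is DC if it is a difference of two continuous convex functions. Following \cite{VZ1989}, we say that a convex
function $K$ \textit{controls} $F$ on a convex set $S$ if $K + F$ and $K - F$ are convex on $S$. Thus, a continuous
function is DC iff it has a continuous control function. Denote by $\D(S)$ the set of bounded functions on $S$ that have
a bounded control function. We shall use the following elementary facts.
\begin{enumerate}
\item[(F1)] If $K_i$ controls $F_i$, then $\sum |c_i| K_i$ controls $\sum c_i F_i$. The same holds for convergent series
and for integrals. Affine substitutions preserve the relation of control.

\item[(F2)] If uniformly bounded functions $K_N$ control $F_N$, and $F_N \to F$ pointwise, then $\limsup K_N$
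controls $F$.

\item[(F3)] $\D(S)$ is closed under products. Indeed, its elements are the differences of bounded nonnegative convex
functions, and $2pq = (p + q)^2 - p^2 - q^2$.

\item[(F4)] If $K$ is convex and $|K| \le M$ on the $\varepsilon$-neighbourhood of a convex set $S$, then $K|_S$ has a
convex $(2M/\varepsilon)$-Lipschitz extension to the whole space.

\item[(F5)] A function that is convex near each point of an open convex set is convex on this set.
\end{enumerate}
We also need a quantitative form of Hartman's gluing argument.

\begin{proposition} \label{Prp_Glue}
Let $S$ be an open convex subset of a normed space, $q$ a continuous seminorm, and $F \colon S \to \R$. Suppose that
for each $\rho \in \{1, 2, 4, \ldots\}$ a continuous convex function $K_\rho$ on $S$ controls $F$ on
$S \cap \{q < \rho\}$ and satisfies $|K_\rho| \le M_\rho (1 + q/\rho)$ with $M_\rho > 0$. Then $F$ has a continuous
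control function $K$ on $S$ such that
$$
  |K| \le M_1 (1 + q) + 41 \sum_{\rho \le 16 q} M_\rho (1 + q/\rho).
$$
\end{proposition}

\begin{proof}
Put $K = K_1 + \sum_\rho \max\{0, K_\rho + 40 M_\rho (q/\rho - 1/8)\}$. The term with index $\rho$ vanishes where
$q \le \rho/16$. Hence the sum is locally finite and obeys the stated bound. Where $\rho/4 < q < \rho$, this term equals
$K_\rho$ plus a convex function. These open sets and $\{q < 1\}$ cover $S$, so $K \pm F$ are convex by (F5).
\end{proof}

A continuous function $L \colon \R^d \times \R^d \to \R$ has \textit{quadratic growth} if for every $r$ one has
$|L(y, \xi)| \le C_r (1 + |\xi|^2)$ on $B_r \times \R^d$. In this case $\I_L$ is finite and continuous on $\HH$. We call
such an $L$ \textit{admissible} if for every $r$ it has a control function $K$ on $B_r \times \R^d$ with
$|K(y, \xi)| \le C_r' (1 + |\xi|^2)$. For admissible $L$ the functional $\I_L$ is, on each ball of $\HH$, the difference
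of two integral functionals with convex integrands $(K \pm L)/2$. This is the structure used in \cite{Dolgopolik}.

\begin{proposition} \label{Prp_Admissible}
Let $L$ have quadratic growth.
\begin{enumerate}
\item Suppose that each $y_0 \in \R^d$ is the centre of an open ball $U$ such that, for all $\rho \ge 1$, the function
$L$ has a control function on $U \times B_\rho$ bounded by $C(y_0) \rho^2$. Then $L$ is admissible.

\item If $L$ is admissible, then $\I_L$ is DC on $\HH$.
\end{enumerate}
\end{proposition}

\begin{proof}
1. Fix $r$, and cover $B_r$ by finitely many balls $U_i'$ that are concentric with such balls $U_i$ and have half their
radii. Take the control function on $U_i \times B_{2\rho}$, and extend it from $U_i' \times B_\rho$ by applying (F4) in
the variables $(y, \xi/\rho)$. Let $K_\rho$ be the sum of these extensions. By (F5) it controls $L$ on
$B_r \times B_\rho$, and $|K_\rho| \le C \rho^2 (1 + |\xi|/\rho)$ on $B_r \times \R^d$. Proposition~\ref{Prp_Glue} with
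$q = |\xi|$ gives a control function bounded by $C(1 + |\xi|^2)$.

2. If $K$ is the control function for $r = 3\rho$, then $\I_K$ is bounded and controls $\I_L$ on $\{\|u\| < 2\rho\}$.
Extend it from $\{\|u\| < \rho\}$ by (F4), and apply Proposition~\ref{Prp_Glue} with $q = \|\cdot\|$.
\end{proof}

\section{Autonomous problems}
\label{Sect_Autonomous}

We now reverse the last statement, up to a term that is linear in the velocity. Fix an even function
$\varrho \in C_c^\infty(B_1)$ with integral one, and put
$$
  \overline{L}(y, \xi) = \int L(y, \xi - \eta) \varrho(\eta) \, d\eta, \qquad A(y) = \nabla_\xi \overline{L}(y, 0).
$$
The vector field $A$ is continuous, and it vanishes if $L$ is even in $\xi$.

\begin{theorem} \label{Thrm_Structure}
Let $L \colon \R^d \times \R^d \to \R$ be continuous and have quadratic growth, and let $\ell \colon \R^{2d} \to \R$ be
arbitrary. If the functional \eqref{Bolza} is DC on $\HH$, then
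$L_0(y, \xi) = L(y, \xi) - \langle A(y), \xi \rangle$ is admissible.
\end{theorem}

\begin{proof}
Let $G$ be a continuous control function of $\I$. Fix $y_0$, and choose $\delta \in (0,1)$ such that $G$ is bounded on
$\{\|u - y_0\| < 2\delta\}$. Put $U = y_0 + B_\delta$.

\textit{Step 1.} For $y \in U$ consider the curves
$$
  u_1(x) = y_0 + \min\{2x, 1\}(y - y_0), \qquad u_2(x) = y_0 + \max\{2x - 1, 0\}(y - y_0).
$$
They depend affinely on $y$, have the same endpoints, and satisfy $\|u_i - y_0\| < 2\delta$. Since $L$ is autonomous,
$2(\I(u_1) - \I(u_2)) = L(y, 0) - L(y_0, 0)$. Hence $L(\cdot, 0) \in \D(U)$.

\textit{Step 2.} Let $\tau_1, \ldots, \tau_m > 0$ have sum at most one. We claim that the function
$\sum_i \tau_i L(y, \xi_i)$ has a control function on the convex set
\begin{equation} \label{YoungSet}
  y \in U, \qquad \sum_i \tau_i \xi_i = 0, \qquad \sum_i \tau_i |\xi_i|^2 < \delta^2,
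\end{equation}
with a bound that does not depend on the weights $\tau_i$.

Let $w_N$ be the $1/N$-periodic curve with $w_N(0) = 0$ whose derivative equals $\xi_1, \ldots, \xi_m$ on consecutive
intervals of lengths $\tau_1/N, \ldots, \tau_m/N$, and zero on the rest of the period. The curve $y + w_N$ depends
linearly on $(y, \xi_1, \ldots, \xi_m)$, has both endpoints at $y$, and satisfies $\|y + w_N - y_0\| < 2\delta$. As
$w_N \to 0$ uniformly,
$$
  \I(y + w_N) - \I(y) \to \sum_i \tau_i \big( L(y, \xi_i) - L(y, 0) \big).
$$
The left-hand side is controlled by $G(y + w_N) + G(y)$. The claim follows from (F2) and Step~1.

\textit{Step 3.} Taking three weights equal to $\delta^2/6$, we see that
$$
  S(y, \xi, \eta) = L(y, \xi) + L(y, \eta) + L(y, -\xi - \eta)
$$
belongs to $\D(U \times B_1 \times B_1)$. Integrate it against $\varrho(\eta)$ and against $\nabla \varrho(\eta)$. By
(F1) the function
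$$
  S_1(y, \xi) = L(y, \xi) + \overline{L}(y, 0) + \overline{L}(y, -\xi)
$$
and the components of $S_2(y, \xi) = (\nabla_\xi \overline{L})(y, -\xi) - A(y)$ belong to $\D(U \times B_1)$. Setting
$\xi = 0$ in $S_1$ and using Step~1, we get $\overline{L}(\cdot, 0) \in \D(U)$. Next,
$$
  S_3(y, \xi) = \overline{L}(y, -\xi) - \overline{L}(y, 0) + \langle A(y), \xi \rangle
  = - \Big\langle \int_0^1 S_2(y, t\xi) \, dt, \, \xi \Big\rangle
$$
belongs to $\D(U \times B_1)$ by (F1) and (F3). Therefore
$L_0 = S_1 - S_3 - 2 \overline{L}(\cdot, 0) \in \D(U \times B_1)$.

\textit{Step 4.} Let $\rho \ge 1$ and $\tau = \delta^2 / (4\rho^2)$. Use Step~2 with the weights $\tau$ and $1/2$ and
the velocities $\xi \in B_\rho$ and $-2\tau\xi \in B_1$, which satisfy \eqref{YoungSet}. The terms containing $A$
cancel, so
$$
  \tau L_0(y, \xi) + \tfrac12 L_0(y, -2\tau\xi)
$$
has a control function on $U \times B_\rho$ bounded independently of $\rho$. By Step~3 the same is true of the second
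summand. Hence $L_0$ has a control function on $U \times B_\rho$ bounded by $C\rho^2$, and
Proposition~\ref{Prp_Admissible} completes the proof.
\end{proof}

\begin{corollary} \label{Crlr_Char}
Let $L \colon \R^d \times \R^d \to \R$ be continuous and have quadratic growth.
\begin{enumerate}
\item For $d = 1$, the functional \eqref{Bolza} is DC on $\HH$ if and only if there exists $\psi \in C^1(\R)$ such that
$L(y, \xi) - \psi'(y)\xi$ is admissible and $\ell(y_0, y_1) + \psi(y_1) - \psi(y_0)$ is DC on $\R^2$.

\item For any $d$, if $L(y, -\xi) = L(y, \xi)$, then the functional \eqref{Bolza} is DC on $\HH$ if and only if $L$ is
admissible and $\ell$ is DC on $\R^{2d}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Sufficiency follows from Proposition~\ref{Prp_Admissible}. Suppose that $\I$ is DC. Take $\psi' = A$ in the first case;
in the second case $A = 0$, and we take $\psi = 0$. By Theorem~\ref{Thrm_Structure} and
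Proposition~\ref{Prp_Admissible} the functional
$$
  \I(u) - \I_{L_0}(u) = \ell(u(0), u(1)) + \psi(u(1)) - \psi(u(0))
$$
is DC. It remains to restrict it to affine curves.
\end{proof}

Neither the null Lagrangian nor the restriction to bounded positions can be omitted from this description.

\begin{example}
Let $\psi'$ be the Cantor function, extended by constants, and let $L = \psi'(y)\xi$. Then $\psi$ is convex and
$\I_L(u) = \psi(u(1)) - \psi(u(0))$ is DC, but $L$ is not even locally Lipschitz.
\end{example}

\begin{example}
Let $L = a(y)\xi^2$ with a nonconstant $a \in C^2(\R)$. Writing $L = \rho^2 a(y) (\xi/\rho)^2$, we see from
Proposition~\ref{Prp_Admissible} that $L$ is admissible and $\I_L$ is DC. Suppose that
$L - \psi'(y)\xi = g_1 - g_2$, where the $g_i$ are convex on all of $\R^2$ and have quadratic growth. The finite convex
functions $g_i^\infty(y, \xi) = \limsup_{s \to \infty} s^{-2} g_i(y, s\xi)$ vanish on the line $\xi = 0$, so they do not
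depend on $y$. This contradicts the equality $g_1^\infty - g_2^\infty = a(y)\xi^2$.
\end{example}

\section{Time-dependent problems and the loss of half a derivative}
\label{Sect_Time}

Both of our counterexamples use control functions that are not integral functionals. They are supplied by the next
result, in which $\M''(u; v)$ denotes the second derivative of $s \mapsto \M(u + sv)$ at zero.

\begin{proposition} \label{Prp_Nonlocal}
Let $T_1, \ldots, T_m$ be orthogonal projections onto mutually orthogonal subspaces of $L^2((0,1); \R^d)$. Let
$\theta_j \in C^2(\R^d)$ be convex, with $\theta_j(0) = 0$ and $|\nabla \theta_j(y)| \le 1 + |y|$. Suppose that
$\M \colon \HH \to \R$ is twice differentiable on every line and that
\begin{equation} \label{HessBound}
  |\M''(u; v)| \le 1 + \|u\|^2 + \sum_{j=1}^m \int_0^1 D^2\theta_j(u)[v, v] \, |T_j u'|^2 \, dx
\end{equation}
for all $u, v \in \HH$ with $\|v\| = 1$. Then $\M$ has a continuous control function $G$ such that
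$|G(u)| \le C(1 + \|u\|^2)^2$, where $C$ is an absolute constant.
\end{proposition}

\begin{proof}
Put $\Gamma(u) = \sum_j \int_0^1 \theta_j(u) |T_j u'|^2 dx$. Then $\Gamma''(u; v)$ equals the sum in \eqref{HessBound}
plus
$$
  \sum_j \int_0^1 \Big( 4 \langle \nabla \theta_j(u), v \rangle \langle T_j u', T_j v' \rangle
  + 2 \theta_j(u) |T_j v'|^2 \Big) dx.
$$
Along the curve $u$ one has $|\nabla \theta_j| \le C(1 + \|u\|)$ and $|\theta_j| \le C(1 + \|u\|^2)$. By the
inequalities of Cauchy--Schwarz and Bessel, the last expression is at most $C(1 + \|u\|^2)$ in absolute value, and
$|\Gamma(u)| \le C(1 + \|u\|^2)^2$. The second derivative of $(1 + \|u\|^2)^2$ in the direction $v$ is at least
$4(1 + \|u\|^2)$. Hence $G = \Gamma + C(1 + \|u\|^2)^2$ controls $\M$ if $C$ is large enough.
\end{proof}

In the rest of this section $d = 1$. Write $\Delta_t^2 F(y) = F(y + t) - 2F(y) + F(y - t)$. We measure the smoothness of
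an integrand in the position variable by
$$
  \omega(L, t) = \sum_{\xi = \pm 1} \int_0^1 \!\! \int_0^1 |\Delta_t^2 L(x, y, \xi)| \, dy \, dx,
$$
where $\Delta_t^2$ acts on $y$. If $g$ is convex on $(-1, 2)$ and $0 < t \le 1/2$, then $\Delta_t^2 g \ge 0$ on $[0,1]$
and $\int_0^1 \Delta_t^2 g \, dy \le C t^2 \sup |g|$. Consequently, $\omega(L, t) = O(t^2)$ whenever $L$ is a difference
of two integrands that are convex in $y \in (-1, 2)$.

\begin{theorem} \label{Thrm_Lower}
There exists a bounded function $A(x, y)$, measurable in $x$, continuously differentiable and $1$-periodic in $y$, such
that $L = \xi^2/2 + A(x, y)\xi$ has the following properties:
\begin{enumerate}
\item the functional $\I_L$ is DC on $H^1(0,1)$;

\item there is $c > 0$ such that every integrand $\widetilde{L}$ equivalent to $L$ satisfies
$$
  \omega(\widetilde{L}, t) \ge \frac{c \, t^{3/2}}{\log^2(1/t)}
$$
for all sufficiently small $t$ of the form $2^{-k}$.
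\end{enumerate}
In particular, no equivalent integrand is a difference of two convex integrands.
\end{theorem}

\begin{proof}
Fix a nonzero $\beta \in C_c^\infty(3/8, 5/8)$ with $0 \le \beta \le 1$. Write each integer $l \ge 2$ as $l = n + j$,
where $n = 2^k$, $k \ge 1$, and $0 \le j < n$. Put $\gamma_l(y) = \beta(ny - j)$, and let $\beta_l$ be the $1$-periodic
function that equals $\gamma_l$ on $[0,1]$. With the Rademacher functions $r_l(x) = \sgn \sin(2^l \pi x)$, define
$$
  A = \sum_{k \ge 1} k^{-2} A_k, \qquad A_k(x, y) = n^{-3/2} \sum_{l = n}^{2n - 1} \beta_l(y) r_l(x).
$$
For fixed $k$ the functions $\beta_l$ have disjoint supports. Hence $|A_k| \le n^{-3/2}$ and
$|\partial_y A_k| \le C n^{-1/2}$, so $A$ has the stated regularity.

1. Put $\M_k(u) = \int_0^1 A_k(x, u) u' \, dx$. For $\|v\| = 1$ one has
$$
  \M_k''(u; v) = \sum_{l = n}^{2n-1} \int_0^1 \zeta_l \, r_l \, u' \, dx + 2 \int_0^1 \partial_y A_k(x, u) v v' \, dx,
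  \qquad \zeta_l = n^{-3/2} \beta_l''(u) v^2.
$$
The last integral is bounded by an absolute constant. Let $P_l$ be the operator of averaging over the dyadic intervals
of length $2^{-l}$, and let $T_l = P_l - P_{l-1}$. Since $P_{l-1}(r_l u') = r_l T_l u'$, we have
$$
  \int_0^1 \zeta_l \, r_l \, u' \, dx
  = \int_0^1 \zeta_l \, r_l \, T_l u' \, dx + \int_0^1 (\zeta_l - P_{l-1}\zeta_l) \, r_l \, u' \, dx.
$$
By Poincar\'e's inequality,
$\|\zeta_l - P_{l-1}\zeta_l\|_2 \le 2^{1-l} \|\zeta_l'\|_2 \le C 2^{-l} n^{3/2} (1 + \|u\|)$. As $l \ge n$, the second
integrals add up to at most $C(1 + \|u\|^2)$. For the first ones we use
$$
  2 |\zeta_l| \, |T_l u'| \le n^{-2} |\beta_l''(u)| v^2 + n^{-1} |\beta_l''(u)| v^2 |T_l u'|^2,
  \qquad \sum_{l = n}^{2n-1} n^{-2} |\beta_l''| \le C.
$$
Define $\theta_l$ by $\theta_l(0) = \theta_l'(0) = 0$ and $\theta_l'' = |\beta_l''| / (n \|\beta''\|_1)$. The integral
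of $\theta_l''$ over a period is one, so $|\theta_l'(y)| \le 1 + |y|$. We have shown that $\M_k / C$ satisfies
\eqref{HessBound} with $C$ independent of $k$. By Proposition~\ref{Prp_Nonlocal}, $\M_k$ has a continuous control
function $G_k$ with $|G_k(u)| \le C(1 + \|u\|^2)^2$. The series $\sum k^{-2} G_k$ converges uniformly on bounded sets
and controls $\sum k^{-2} \M_k$. Thus, $\I_L$ is DC.

2. For an integrand $F$ put $F^o(x, y) = \frac12 (F(x, y, 1) - F(x, y, -1))$, so that $L^o = A$. Let
$F = \widetilde{L} - L$ and $w_l(x) = \int_0^x r_l$. Then $|w_l| \le 2^{-l}$, and the curves $y + w_l$ and $y - w_l$
have the same endpoints. Hence $\I_F(y + w_l) = \I_F(y - w_l)$ for all $y$. Multiplying by
$\varphi \in C_c^\infty(0,1)$, integrating in $y$, and changing the variable, we get
$$
  \int_0^1 \!\! \int_\R \Big( F(x, y, r_l) \varphi(y - w_l) - F(x, y, -r_l) \varphi(y + w_l) \Big) dy \, dx = 0.
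$$
Since $F(x, y, r_l) - F(x, y, -r_l) = 2 r_l F^o(x, y)$, it follows that
\begin{equation} \label{AlmostInvariant}
  \Big| \int_0^1 \!\! \int_0^1 r_l(x) \big( \widetilde{L}^o - A \big)(x, y) \, \varphi(y) \, dy \, dx \Big|
  \le C_F 2^{-l} \|\varphi'\|_\infty.
\end{equation}
Take $t = 1/(4n)$ and $\varphi = \Delta_t^2 \gamma_l$, and sum over $n \le l < 2n$. The right-hand sides add up to at
most $C n 2^{-n}$.

By orthonormality, $\int_0^1 r_l A \, dx = k^{-2} n^{-3/2} \beta_l$. The supports of $\gamma_l(\cdot \pm t)$ lie in
$(j/n, (j+1)/n)$ and do not meet that of $\gamma_l$, so
$\int_0^1 \beta_l \, \Delta_t^2 \gamma_l \, dy = -2 \|\beta\|_2^2 / n$. Hence the terms containing $A$ add up to
$-2 \|\beta\|_2^2 k^{-2} n^{-3/2}$. In the terms containing $\widetilde{L}^o$ we move $\Delta_t^2$ from $\gamma_l$ to
$\widetilde{L}^o$. Since $\sum_l \gamma_l \le 1$, their sum is at most $\omega(\widetilde{L}, t)/2$ in absolute value.
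Therefore
$$
  \tfrac12 \, \omega(\widetilde{L}, 2^{-k-2}) \ge 2 \|\beta\|_2^2 \, k^{-2} n^{-3/2} - C n 2^{-n},
$$
which proves the second statement.
\end{proof}

\begin{remark}
(i)~Apart from the factors $k^{-2}$, the series for $\partial_y A$ imitates the L\'evy--Ciesielski expansion of a
Brownian path, with $x$ as the sample point. Different dyadic intervals of positions are coupled to orthogonal
components of $u'$, and Bessel's inequality prevents a curve from feeling all of them at full strength.

(ii)~The conditions of \cite{Dolgopolik} apply to this functional. However, no global codifferential of it comes from
convex integrands, whichever null Lagrangian is added.
\end{remark}

Let us show that no example of this form can lose more than half a derivative.

\begin{theorem} \label{Thrm_Upper}
Let $A(x, y)$ and $V(x, y)$ be bounded, measurable in $x$, and continuous and $1$-periodic in $y$. Put
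$L = \xi^2/2 + A\xi + V$. If $\I_L$ is DC on $H^1(0,1)$, then $L$ is equivalent to an integrand
$\widetilde{L} = \xi^2/2 + \widetilde{A}\xi + \widetilde{V}$ such that $\omega(\widetilde{L}, t) = O(t^s)$ for every
$s < 3/2$.
\end{theorem}

\begin{proof}
The functional $\M(u) = \int_0^1 (A(x, u) u' + V(x, u)) \, dx$ has a continuous control function. By compactness, this
function is bounded on the $\delta_0$-neighbourhood of the set of constants $[-1, 2]$ for some $\delta_0 > 0$. Put
$f_w(y) = \M(y + w)$. This function is $1$-periodic, and $|f_w| \le C(1 + \|w\|)$. If $\|w\| < \delta_0$, then $f_w''$
is a measure whose total variation on $[0,1]$ is at most $C$.

Take an even $\varphi \in C_c^\infty(-2, 2)$ equal to one on $[-1, 1]$, and put
$\mu(\tau) = \varphi(\tau) - \varphi(2\tau)$. For $\lambda = 2^k$, $k \ge 1$, let $A_k$ and $V_k$ be obtained from $A$
and $V$ by the Fourier multiplier $\mu(\tau/\lambda)$ in the variable $y$. Let $A_0$ and $V_0$ correspond to
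$\varphi(\tau)$. The partial sums of $\sum A_k$ and $\sum V_k$ converge pointwise and boundedly to $A$ and $V$. For
$k \ge 1$ these functions are trigonometric polynomials in $y$ with spectrum in $\lambda/2 \le |\tau| \le 2\lambda$. Any
such polynomial $p$ satisfies Bernstein's inequalities
\begin{equation} \label{Bernstein}
  \|p\|_\infty \le C\lambda \|p\|_1, \qquad \|p''\|_1 \le C\lambda^2 \|p\|_1, \qquad
  \|p\|_1 \le C\lambda^{-1} \|p'\|_1,
\end{equation}
with norms taken over a period.

Call a Lipschitz function $w$ a \textit{test function} if $w(0) = w(1) = 0$, $|w| \le 1/\lambda$, and $|w'| \le 1$. Put
$$
  Z_k(x, y) = A_k(x, y) - \int_0^x \partial_y V_k(x', y) \, dx', \qquad
  \mathcal{N}(Z) = \sup_w \int_0^1 Z w' \, dx,
$$
where the supremum is over all test functions.

\textit{Step 1.} We claim that for each $\varepsilon > 0$ and all $k \ge 1$
\begin{equation} \label{MainUpper}
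  \int_0^1 \mathcal{N}(Z_k(\cdot, y)) \, dy \le C_\varepsilon \lambda^{2\varepsilon - 3/2}.
\end{equation}
Fix $y$ and test functions $w_1, \ldots, w_\lambda$, and put $y_j = y + j/\lambda$ and
$w_0 = (2\lambda^{-1} - \sum_{j \ge 1} w_j^2)^{1/2}$. Then $w_0 \ge \lambda^{-1/2}$ and $|w_0'| \le \lambda^{1/2}$. Let
$g_0, \ldots, g_\lambda$ be independent standard Gaussian variables, and set
$$
  W = \delta \lambda^{-1/2} \sum_{j=0}^\lambda g_j w_j, \qquad \delta = \lambda^{-\varepsilon}.
$$
The variance of $W(x)$ equals $2\delta^2 \lambda^{-2}$ for every $x$. Hence for a.e.\ $x$ the jointly Gaussian variables
$W(x)$ and $W'(x)$ are uncorrelated, and therefore independent. Also $\E |W'(x)|^2 \le 2\delta^2$, so Jensen's
inequality gives $\E \|W\|^{2q} \le C_q \delta^{2q}$ for every $q \ge 1$. In particular, the event
$\|W\| \ge \delta_0$ has probability at most $C_\varepsilon \lambda^{-8}$.

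Let $S$ be the multiplier $\mu(\tau/\lambda) \exp(\delta^2 \tau^2 / \lambda^2)$. It is chosen so that
$\E (SA)(x, y + W(x)) = A_k(x, y)$, and likewise for $V$ and for derivatives in $y$. We have
$$
  S f_W(y) = \int_0^1 \Big( (SA)(x, y + W) W' + (SV)(x, y + W) \Big) dx.
$$
Apply the Gaussian integration by parts formula $\E[g_j \Phi] = \E[\partial \Phi / \partial g_j]$ for $j \ge 1$. The
term containing $\partial_y (SA)(x, y_j + W) W'$ has zero mean by independence. We obtain
\begin{equation} \label{GaussIdentity}
\begin{split}
  \E \big[ g_j \, S f_W(y_j) \big]
  &= \delta \lambda^{-1/2} \int_0^1 \big( A_k(x, y_j) w_j' + \partial_y V_k(x, y_j) w_j \big) dx \\
  &= \delta \lambda^{-1/2} \int_0^1 Z_k(x, y_j) w_j' \, dx.
\end{split}
\end{equation}

On the other hand, $Sf = \lambda^{-1} \kappa(\lambda \, \cdot) * f''$, where $\kappa$ has Fourier transform
$-\tau^{-2} \mu(\tau) e^{\delta^2 \tau^2}$. Thus $|\kappa(z)| \le C/(1 + z^2)$ uniformly in $\delta \le 1$. If
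$\|W\| < \delta_0$, periodicity gives
$$
  \sum_{j=1}^\lambda |S f_W(y_j)|
  \le \frac{1}{\lambda} \int_{[0,1)} \sum_{i \in \mathbb{Z}} |\kappa(\lambda(y - z) + i)| \, d|f_W''|(z)
  \le \frac{C}{\lambda}.
$$
For any $W$ this sum is at most $C\lambda(1 + \|W\|)$, since $S$ is bounded on $L^\infty$ uniformly in $\lambda$. The
$L^4$ norm of $\max_j |g_j|$ is at most $C_\varepsilon \lambda^\varepsilon$. We now sum \eqref{GaussIdentity} over $j$
and use H\"older's inequality on the exceptional event to get
$$
  \delta \lambda^{-1/2} \sum_{j=1}^\lambda \int_0^1 Z_k(x, y_j) w_j' \, dx
  \le C_\varepsilon \big( \lambda^{\varepsilon - 1} + \lambda^{1 + \varepsilon - 4} \big).
$$
Take the supremum over the test functions and integrate over $y \in [0,1]$. This gives \eqref{MainUpper}.

\textit{Step 2.} For $Z \in L^1(0,1)$ let $z_i$ be its mean over $((i-1)/\lambda, i/\lambda)$, and let $PZ$ be the step
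function with these values. Let $\Pi Z$ be the piecewise affine interpolant with the value $z_i$ at $i/\lambda$ and the
value $z_1$ at $0$.

The test function with $2w' = \eta - P\eta$, where $\eta = \sgn(Z - PZ)$, shows that
$\|Z - PZ\|_1 \le 2\mathcal{N}(Z)$. The piecewise affine test function with
$w(i/\lambda) = \sgn(z_i - z_{i+1})/(2\lambda)$ for $0 < i < \lambda$ shows that
$\sum_i |z_{i+1} - z_i| \le 2\lambda \mathcal{N}(Z)$. Consequently,
\begin{equation} \label{Interp}
  \|Z - \Pi Z\|_1 \le 4 \mathcal{N}(Z), \qquad \|(\Pi Z)'\|_1 \le 2\lambda \mathcal{N}(Z).
\end{equation}

Let $Y_k$ be the antiderivative in $y$, with zero mean, of $\Pi Z_k$, where $\Pi$ acts on $x$. Put
$\psi_k(x, y) = \int_0^x V_k(x', y) \, dx' + Y_k(x, y)$ and
$$
  \widetilde{A}_k = A_k - \partial_y \psi_k = Z_k - \Pi Z_k, \qquad
  \widetilde{V}_k = V_k - \partial_x \psi_k = - \partial_x Y_k.
$$
Fix $s \in (1, 3/2)$. By \eqref{MainUpper}, \eqref{Interp} and the last inequality in \eqref{Bernstein}, the norms of
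$\widetilde{A}_k$ and $\widetilde{V}_k$ in $L^1((0,1)^2)$ are at most $C_s 2^{-ks}$. By the first inequality in
\eqref{Bernstein}, the series
$$
  \widetilde{A} = A_0 + \sum_{k \ge 1} \widetilde{A}_k, \qquad \widetilde{V} = V_0 + \sum_{k \ge 1} \widetilde{V}_k
$$
converge absolutely in the norm $\int_0^1 \sup_y |\cdot| \, dx$, so they define an integrand $\widetilde{L}$. For a
Lipschitz curve $u$ one has
$$
  \I_L(u) - \I_{\widetilde{L}}(u) = \sum_{k \ge 1} \big( \psi_k(1, u(1)) - \psi_k(0, u(0)) \big).
$$
Hence $\widetilde{L}$ is equivalent to $L$. Finally, the second inequality in \eqref{Bernstein} yields
$$
  \omega(\widetilde{L}, t) \le C_s \sum_{k \ge 0} \min\{1, 4^k t^2\} \, 2^{-ks} = O(t^s).
$$
As $\widetilde{L}$ does not depend on $s$, the proof is complete.
\end{proof}

\section{A charged particle in the plane}
\label{Sect_Plane}

Theorem~\ref{Thrm_Structure} leaves open whether, for $d \ge 2$, the term $\langle A(y), \xi \rangle$ can always be made
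DC by subtracting a null Lagrangian. We show that it cannot. The oscillations in $x$ used above are no longer available,
so we replace them by oscillations in $y$ that nearly cancel along every straight segment.

\begin{proposition} \label{Prp_Bump}
For every $\varepsilon > 0$ there is $b \in C_c^\infty((0,1)^2)$ such that $\|\partial_1^2 b\|_1 = 1$ and the integral
of the matrix $D^2 b$ over any straight segment has norm at most $\varepsilon$.
\end{proposition}

\begin{proof}
Fix a nonzero $\chi \ge 0$ in $C_c^\infty((0,1)^2)$, and put $b_\mu = \mu^{-2} \chi(y) \cos(\mu |y|^2)$. Then, uniformly
in $y$,
$$
  D^2 b_\mu = -4 \chi(y) \cos(\mu |y|^2) \, y y^T + O(1/\mu).
$$
Since $|\cos| \ge \cos^2$, the Riemann--Lebesgue lemma gives
$\liminf_{\mu \to \infty} \|\partial_1^2 b_\mu\|_1 \ge 2 \int \chi y_1^2 \, dy > 0$. On a line one has
$|y|^2 = s^2 + \mathrm{const}$ for a suitable arc length parameter $s$. The integral of $e^{i\mu s^2}$ over any interval
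is $O(\mu^{-1/2})$. Integrating by parts, we see that the integrals of $D^2 b_\mu$ over segments are uniformly
$O(\mu^{-1/2})$. It remains to take $\mu$ large and normalize.
\end{proof}

\begin{theorem} \label{Thrm_Plane}
There exists $a \in C^1(\R^2)$, bounded together with its gradient, such that
$L(y, \xi) = |\xi|^2/2 + a(y)\xi_2$ has the following properties:
\begin{enumerate}
\item the functional $\I_L$ is DC on $H^1((0,1); \R^2)$;

\item for every integrand $\widetilde{L}(x, y, \xi)$ equivalent to $L$ and every open disc $U$, at least one of the four
functions $y \mapsto \int_0^1 \widetilde{L}(x, y, \pm e_i) \, dx$, $i = 1, 2$, is not DC on $U$.
\end{enumerate}
In particular, no equivalent integrand is a difference of two integrands that are convex in $y \in U$.
\end{theorem}

\begin{proof}
Write $\M_a(u) = \int_0^1 a(u) u_2' \, dx$.

\textit{Step 1: a building block.} Fix $\varepsilon \in (0, 1]$, and take $b$ from Proposition~\ref{Prp_Bump}. Let
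$M \ge 1$ bound $b$ and the norms of its derivatives up to order four. Choose an integer $n \ge (M/\varepsilon)^2$, and
divide $[-n, n]^2$ into squares $Q_1, \ldots, Q_m$ of side $1/n$ with centres $y_j$. Starting from $N_0 = 1$, choose
successively a multiple $\lambda_j$ of $n$ and a multiple $N_j$ of $N_{j-1}$ such that
\begin{equation} \label{Scales}
  \lambda_j \ge m M N_{j-1} / \varepsilon, \qquad N_j \ge m M \lambda_j / \varepsilon.
\end{equation}
On each cell $\lambda_j^{-1}(z + (0,1)^2) \subset Q_j$, $z \in \mathbb{Z}^2$, put
$a_j(y) = \lambda_j^{-2} b(\lambda_j y - z)$. Let $a_j = 0$ elsewhere, and let $a = \sum_j a_j$. Then $a$ is smooth and
\begin{equation} \label{BlockSize}
  |a| + |\nabla a| \le 2\varepsilon, \qquad \int_{Q_j} |\partial_1^2 a| \, dy = |Q_j|.
\end{equation}
Let $P_j$ be the operator of averaging over the $N_j$ equal subintervals of $[0,1]$, and let $T_j = P_j - P_{j-1}$. Put
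$$
  \theta_j(y) = (n^{-2} + |y - y_j|^2)^{1/2} - (n^{-2} + |y_j|^2)^{1/2}.
$$
These functions are convex and $1$-Lipschitz. On the disc $D_j = \{|y - y_j| \le 2/n\}$ the eigenvalues of
$D^2 \theta_j$ are at least $n/12$. Each point lies in at most $25$ of these discs.

\textit{Step 2: the second variation.} We claim that $\M_a / (C\varepsilon)$ satisfies \eqref{HessBound} for an absolute
constant $C$. For $\|v\| = 1$,
$$
  \M_a''(u; v) = \sum_j \int_0^1 D^2 a_j(u)[v, v] \, u_2' \, dx
  + 2 \int_0^1 \langle \nabla a(u), v \rangle v_2' \, dx.
$$
The last integral is at most $C\varepsilon$ in absolute value by \eqref{BlockSize}.

Fix $j$, and write $F = D^2 a_j$ and $\lambda = \lambda_j$. On each of the $N_{j-1}$ equal subintervals $J$ of $[0,1]$
choose a unit vector $\nu$ such that the mean of $u'$ over $J$ is a multiple of $\nu$. Define the matrix-valued
functions
$$
  E(y) = \lambda \int_0^{1/\lambda} F(y + s\nu) \, ds, \qquad
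  W(y) = - \int_0^{1/\lambda} (1 - \lambda s) F(y + s\nu) \, ds.
$$
Both vanish outside $D_j$, and integration by parts gives $\partial_\nu W = F - E$. A segment of length $1/\lambda$
meets at most four cells, so $|E| \le 4\varepsilon$. Moreover, $|W| \le M/\lambda$, $|DW| \le M$, and
$|D^2 W| \le M\lambda$.

With $\nu^\perp = (-\nu_2, \nu_1)$ one has
$u_2' \, \partial_\nu W(u) - \nu_2 (W(u))' = \langle \nu^\perp, u' \rangle \partial_1 W(u)$. Since
$\langle \nu^\perp, P_{j-1} u' \rangle = 0$ on $J$, we obtain
\begin{equation} \label{FourTerms}
\begin{split}
  F(u) u_2' = E(u) u_2' + \nu_2 (W(u))' &+ \langle \nu^\perp, u' - P_j u' \rangle \, \partial_1 W(u) \\
  &+ \langle \nu^\perp, T_j u' \rangle \, \partial_1 W(u).
\end{split}
\end{equation}
We apply these matrices to $[v, v]$, integrate over $[0,1]$, and estimate the four terms in absolute value. Let $\chi_j$
be the indicator function of $\{x \colon u(x) \in D_j\}$.

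The first term contributes at most $4\varepsilon \int \chi_j |u'| |v|^2 dx$. The sum of these quantities over $j$ is at
most $C\varepsilon \|u\|$.

In the second term we integrate by parts on each $J$. By \eqref{Scales} its contribution is at most
$C M N_{j-1} / \lambda \le C\varepsilon/m$.

For the third term put $\zeta = \partial_1 W(u)[v, v] \, \nu^\perp$. This function is absolutely continuous on each $J$,
and its piecewise derivative satisfies $\|\zeta'\|_2 \le C M \lambda (1 + \|u\|)$. Poincar\'e's inequality and
\eqref{Scales} give
$$
  \Big| \int_0^1 \langle \zeta, u' - P_j u' \rangle \, dx \Big|
  = \Big| \int_0^1 \langle \zeta - P_j \zeta, u' \rangle \, dx \Big|
  \le \frac{\|\zeta'\|_2 \|u\|}{N_j} \le \frac{C\varepsilon}{m} (1 + \|u\|^2).
$$

Finally, $M |T_j u'| \le \varepsilon (1 + n |T_j u'|^2)$ by the choice of $n$. Hence the fourth term contributes at most
$$
  \varepsilon \int_0^1 \chi_j |v|^2 dx + 12 \varepsilon \int_0^1 D^2 \theta_j(u)[v, v] \, |T_j u'|^2 dx.
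$$
Summation over $j$ proves the claim.

\textit{Step 3: superposition.} Let $a^{(k)}$ be $k$ times the block with $\varepsilon = 1/k$. The functions $a^{(k)}$
are uniformly bounded in $C^1$. By Step~2 and Proposition~\ref{Prp_Nonlocal}, the functionals $\M_{a^{(k)}}$ have
continuous control functions bounded by $C(1 + \|u\|^2)^2$. Hence for every $c \in \ell^1$ the function
$a_c = \sum c_k a^{(k)}$ belongs to $C^1$, is bounded with its gradient, and gives a DC functional $\M_{a_c}$.

For an open disc $U$ and $N \in \mathbb{N}$ consider the set of $c \in \ell^1$ such that the distribution
$\partial_1^2 a_c$ has total variation at most $N$ on $U$. This set is closed, convex, and symmetric. By
\eqref{BlockSize} one has $\int_U |\partial_1^2 a^{(k)}| \, dy \to \infty$. So the set contains no ball about the
origin, and therefore has empty interior. Apply Baire's theorem to all $N$ and all rational discs. It gives $a = a_c$
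such that $\partial_1^2 a$ is not a finite measure on any disc. For this $a$ the first statement holds.

\textit{Step 4: equivalent integrands.} For an integrand $F$ define a continuous vector field $F^o$ by
$$
  F^o_i(y) = \frac12 \int_0^1 \big( F(x, y, e_i) - F(x, y, -e_i) \big) dx, \qquad i = 1, 2.
$$
Then $L^o = (0, a)$. Let $F = \widetilde{L} - L$. Let $z(\cdot)$ be the $1/N$-periodic unit speed parametrization of the
boundary of a square $Q$ whose sides have length $1/(4N)$ and are parallel to the axes. The curves
$x \mapsto z(s + x)$ and $x \mapsto z(s - x)$ have the same endpoints. Therefore
$$
  0 = \int_0^{1/N} \Big( \I_F(z(s + \cdot)) - \I_F(z(s - \cdot)) \Big) ds
  = 2 \oint_{\partial Q} \langle F^o, dy \rangle.
$$
Every mollification of $F^o$ also has zero circulation along all such squares, and hence has zero curl. Thus
$\partial_1 a = \partial_1 \widetilde{L}^o_2 - \partial_2 \widetilde{L}^o_1$ in the sense of distributions.

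Suppose that the four functions in the statement are DC on $U$. Then so are $\widetilde{L}^o_1$ and
$\widetilde{L}^o_2$. The second distributional derivatives of a convex function are locally finite measures
\cite[Sect.~6.3]{EG}. Hence $\partial_1^2 a$ is a finite measure on a smaller disc, which contradicts Step~3.
\end{proof}

\section{Conclusions}

For continuous autonomous integrands of quadratic growth that are scalar or even in the velocity, the method of
\cite{Dolgopolik} reaches every DC problem of Bolza, once null Lagrangians and localization to balls are allowed. It
does not reach all time-dependent scalar problems or all autonomous planar ones. For scalar integrands
$\xi^2/2 + A\xi + V$ with bounded coefficients that are continuous and periodic in the position, the worst-case loss is
half a derivative. We have not characterized the DC functionals in the two cases where the method fails. By
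Theorem~\ref{Thrm_Structure}, the autonomous case reduces to describing the pairs $(\ell, A)$ for which
$\ell(u(0), u(1)) + \int_0^1 \langle A(u), u' \rangle \, dx$ is DC.

\end{document}
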